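# Wang's Method Can Have Order Eight Everywhere for a Smooth Conic Barrier Only on Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang's three-step method is regarded as an eighth-order method for nonlinear systems, and its convergence was recently proved from conditions on the first derivative alone. We ask when an eighth-order one-step error estimate can be added to that theory. We consider the equations $\varphi'(x)=b$, where $\varphi$ is a $C^\infty$ logarithmically homogeneous self-concordant barrier on a proper cone in $\mathbb R^m$. Some such barrier gives order greater than six at every solution if and only if the cone is symmetric. On every other cone, each such barrier has a nonempty open set of solutions at which the order is exactly six. The main step is a rigidity theorem: if the Hessian metric of such a barrier is flat, then the cone is simplicial.

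**Keywords:** nonlinear equations; convergence order; self-concordant barrier; symmetric cone; Hessian metric

## 1. Introduction

Many computational tasks lead to an equation
$$F(x)=b,$$
where $F$ is a differentiable map from an open convex subset $\Omega$ of a Banach space into another Banach space. Newton's method solves it with order two, and multi-step variants aim for more. We study the scheme of Wang [2], which for $b=0$ reads
$$
\begin{aligned}
y_n&=x_n-F'(x_n)^{-1}F(x_n),\qquad A_n=I-F'(x_n)^{-1}F'(y_n),\\
z_n&=y_n-\left(I+A_n+\tfrac54A_n^2\right)F'(x_n)^{-1}F(y_n),\\
x_{n+1}&=z_n-\left(I+A_n+\tfrac32A_n^2\right)F'(x_n)^{-1}F(z_n).
\end{aligned}\tag{1}
$$
Order eight for systems is asserted in [2]. Argyros, John and Regmi [1] quote this order, and prove local and semi-local convergence from conditions on $F'$ alone. Their theorems state no order. A natural improvement would be to add an eighth-order estimate, at least for well-behaved smooth operators.

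For $p\in\Omega$, let $\Phi_p$ denote one cycle of (1) applied to $F-F(p)$. Throughout, *order* means the one-step order
$$\operatorname{ord}(p)=\sup\{k:\ \Phi_p(p+h)-p=O(\|h\|^k)\text{ as }h\to0\}.$$
Smoothness alone does not give the improvement. For
$$F(x_1,x_2)=(x_1+2x_1x_2,\ x_2+x_1^2),$$
formula (4) below yields $\Phi_0(t,0)=(0,2t^6)+O(t^7)$. The question is therefore which problems retain order eight.

We answer it for the domains of the equations solved in conic interior-point methods. Let $K\subset\mathbb R^m$ be a *proper* cone: closed, convex, with nonempty interior and containing no line. A *barrier* will always mean a function $\varphi\in C^\infty(\operatorname{int}K)$ that has positive definite Hessian, tends to $+\infty$ at $\partial K$, and satisfies
$$|\varphi'''(x)(h,h,h)|\le2\,\varphi''(x)(h,h)^{3/2},\qquad \varphi(\tau x)=\varphi(x)-\nu\log\tau\quad(\tau>0)\tag{2}$$
for some $\nu>0$. Every proper cone has barriers [5].

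The operators $F=\varphi'$ suit the theory of [1] especially well. By [5, Theorem 2.1.1], its local continuity conditions hold with $w_0(t)=w(t)=16t$ on the ball of radius $1/2$ about every $p$, in the norm given by $\varphi''(p)$.

Our main result, Theorem 5, is that **$K$ has a barrier with $\operatorname{ord}(p)>6$ for all $p$ if and only if $K$ is symmetric**, that is, homogeneous and self-dual for some inner product. Thus, on a non-symmetric cone, no choice of barrier restores the order.

The distinction between scalar and vector order is familiar for Runge–Kutta methods [4]. For the evaluations used in (1), the general upper bound of Castro Marín [3] is twelve, so it does not decide our question. The closest geometric result is due to Hildebrand [6], who obtains Jordan algebras and symmetric cones under the assumption that $\varphi'''$ is parallel. Our hypothesis is weaker and admits flat Hessian metrics for which $\varphi'''$ is not parallel.

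These flat metrics are the main difficulty. Colbois and Verovic [7] show that a Hilbert geometry quasi-isometric to a normed space comes from a polytope. As they recall, all polytopes have this property, so it cannot single out the simplex.

We borrow several ideas. The nullity argument follows the theory of semi-symmetric spaces [8,9]. The rescaling of a flat structure is a form of Dubrovin's pencil of flat connections [10]. Compactness of pointed convex sets goes back to Benzécri [11], and convexity of complete Hessian manifolds to Shima [12].

Section 2 computes the order at a solution. Section 3 classifies the cones, Section 4 gives examples, and Section 5 concludes.

## 2. Local Order

We use the following assumptions, the second of which implies the first.

**(C₁)** $F$ is of class $C^4$ near $p$, and $F'(p)$ has a bounded inverse.

**(C₂)** $\Omega\subset\mathbb R^m$ is open and convex, and $F=\varphi'$, where $\varphi\in C^\infty(\Omega)$ has positive definite Hessian.

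Under (C₁), define the *product at $p$* and a trilinear map by
$$uv=\tfrac12F'(p)^{-1}F''(p)(u,v),\qquad [u,v,w]=\tfrac16F'(p)^{-1}F'''(p)(u,v,w).$$
Write $L_uv=uv$, $h^3=hh^2$ and $\Delta_h=L_{h^2}-L_h^2$. The product is commutative. It is called *Jordan* if $L_h$ commutes with $L_{h^2}$ for every $h$.

By affine invariance of (1), we may take $p=0$ and $F(x)=x+x^2+[x,x,x]+O(\|x\|^4)$. Start at $h$, put $L=L_h$, and write $O_k$ for $O(\|h\|^k)$. Then
$$
\begin{aligned}
y&=h^2+y_3+O_4,& y_3&=2[h,h,h]-2h^3,\\
A&=2L+A_2+O_3,& A_2&=3[h,h,\cdot\,]-2L_{h^2}-4L^2.
\end{aligned}
$$
Since $F'(h)^{-1}=(I-A)F'(y)^{-1}$, every real $a$ satisfies
$$(I+A+aA^2)F'(h)^{-1}=\big(I+(a-1)A^2-aA^3\big)F'(y)^{-1}.$$
Moreover, $F'(y)^{-1}=I-2L_y+O_4$ and $F'(y)^{-1}F(y)=y-y^2+O_6$. Consequently,
$$
\begin{aligned}
z&=y^2-\tfrac14A^2y+\tfrac54A^3y+O_6=\Delta_hh^2+z_5+O_6,\\
z_5&=(2L_{h^2}-L^2)y_3-\tfrac12(LA_2+A_2L)h^2+10L^3h^2.
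\end{aligned}\tag{3}
$$
The last substep gives
$$\Phi_0(h)=\left(2L_y-\tfrac12A^2+O_3\right)z+O_8=(2\Delta_h+O_3)z+O_8=2\Delta_h^2h^2+O_7.\tag{4}$$
If $P(h):=\Delta_hh^2=h^2h^2-hh^3$ vanishes identically, this becomes
$$\Phi_0(h)=2\Delta_hz_5+O_8.\tag{5}$$

Now assume (C₂), and use the inner product $\langle u,v\rangle=\varphi''(p)(u,v)$ with norm $|\cdot|$. The form $\langle uv,w\rangle=\frac12\varphi'''(p)(u,v,w)$ is symmetric, so $L_u$ and $\Delta_h$ are self-adjoint. Hence
$$\langle2\Delta_h^2h^2,h^2\rangle=2|P(h)|^2.$$
We use a classical linearization from the theory of power-associative algebras [14]:
$$P'(h)=4L_{h^2}L-L_{h^3}-LL_{h^2}-2L^3,\qquad P'(h)-P'(h)^*=5[L_{h^2},L].$$
By Banach's theorem, a symmetric multilinear form on a Euclidean space has the same norm as its restriction to the diagonal [5, Appendix 1]. Therefore $\|P'(h)\|\le4\max_{|u|=1}|P(u)|$ when $|h|=1$. Put
$$\kappa=\max_{|h|=1}\|[L_{h^2},L_h]\|,\qquad \mu=\max_{|h|=1}|h^2|.$$
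It follows that $\max_{|h|=1}|P(h)|\ge5\kappa/8$. Conversely, $\kappa=0$ implies $P(h)=[L_{h^2},L_h]h=0$. These computations prove the following.

**Theorem 1.** *Assume (C₂). If the product at $p$ is Jordan, then $\operatorname{ord}(p)\ge7$. Otherwise $\operatorname{ord}(p)=6$, and*
$$\limsup_{h\to0}\frac{|\Phi_p(p+h)-p|}{|h|^6}\ \ge\ \frac{25\kappa^2}{32\mu}>0 .$$

We next let $p$ vary. The Levi-Civita connection of the metric $\varphi''$ is $\nabla_XY=\partial_XY+XY$. For constant vectors $u,v$ we have $\partial_X(uv)=3[X,u,v]-2X(uv)$. The curvature and the covariant derivative of the product are therefore
$$R(X,Y)=-[L_X,L_Y],\qquad S(X,u,v)=3[X,u,v]-X(uv)-u(Xv)-v(Xu).\tag{6}$$
In particular, the metric is flat exactly when all the products are associative. The form $Q(X,u,v,w)=\langle S(X,u,v),w\rangle$ is symmetric in all four arguments.

Suppose that the product at $p$ is Jordan. The orthogonal complement of an ideal is an ideal, so $\mathbb R^m$ is the orthogonal sum of $N=\{n:L_n=0\}$ and simple ideals. The latter have units [14, Chapter IV], and are thus Euclidean Jordan algebras.

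A *frame* is a system $c_1,\dots,c_r$ of orthogonal primitive idempotents whose sum is the unit of $N^\perp$. It determines the associative subalgebra $\mathfrak a=N\oplus\operatorname{span}(c_1,\dots,c_r)$. We write $i\sim j$ if $c_i$ and $c_j$ lie in the same simple ideal. The spectral theorem and the Peirce decomposition [13, Chapters III and IV] give the following facts.

**(J₁)** Every vector $X$ lies in $\mathfrak a$ for some frame. If $c$ is a primitive idempotent with $cX=0$, the frame can be chosen to contain $c$.

**(J₂)** There is an orthogonal decomposition $\mathbb R^m=\mathfrak a\oplus\bigoplus_{i<j}V_{ij}$. The element $n+\sum\lambda_kc_k$ acts on $V_{ij}$ as the scalar $(\lambda_i+\lambda_j)/2$.

**(J₃)** $V_{ij}\ne0$ exactly when $i\sim j$. If $0\neq v\in V_{ij}$, then $v^2$ is a positive multiple of $c_i+c_j$.

Let $Z$ be the space of vectors $T$ for which $L_T$ commutes with every $L_X$. It contains $N$ and the units of the simple ideals, and these span it. Indeed, write $T\in Z$ as $n+\sum t_kc_k$. The relation $T(vc_i)=v(Tc_i)$ for $v\in V_{ij}$ forces $t_i=t_j$ whenever $i\sim j$. In particular, $Z\subset\mathfrak a$ for every frame.

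**Proposition 1.** *Assume (C₂), and suppose that the product is Jordan throughout a neighborhood of $p$. Fix a frame at $p$ and put $w_i=S(c_i,c_i,c_i)$. Then:*

*(a) $S(\mathfrak a,\mathfrak a,\mathfrak a)\subset\mathfrak a$.*

*(b) For distinct $i,k,l$, for $n,n'\in N$ and for every $X$,*
$$Q(X,c_i,c_k,c_l)=Q(X,c_i,c_k,n)=Q(X,c_i,n,n')=0,$$
$$\langle w_i,c_k\rangle=\langle w_k,c_i\rangle=-Q(c_i,c_i,c_k,c_k).$$

*(c) If $i\sim j$, then $w_i=w_j$. If $T\in Z$, $v\in V_{ij}$ and $v^2=c_i+c_j$, then $Q(T,c_i,v,v)=\langle w_i,T\rangle$.*

**Proof.** Fix $X$ and put $B=S(X,\cdot,\cdot)$. Covariant differentiation of the identity $h^2h^2=hh^3$ gives
$$B(h^2,h^2)-B(h,h^3)-L_hB(h,h^2)+(2L_{h^2}-L_h^2)B(h,h)=0.\tag{7}$$
Take $h=sn+\sum\lambda_kc_k$, and let $v$ be either $c_i$ or a vector in $V_{ij}$. Then $L_av=\alpha(a)v$ for $a\in\mathfrak a$, where $\alpha(h)$ is $\lambda_i$ or $(\lambda_i+\lambda_j)/2$, respectively. With $b=Q(X,\cdot,\cdot,v)$, equation (7) gives
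$$b(h^2,h^2)-b(h,h^3)-\alpha(h)b(h,h^2)+\big(2\alpha(h^2)-\alpha(h)^2\big)b(h,h)=0.$$
Let $k\ne l$ denote indices with $\alpha(c_k)=\alpha(c_l)=0$. The coefficients of $\lambda_k^3\lambda_l$, $\lambda_k^3s$, $\lambda_i^2s^2$ and $\lambda_k^3\lambda_i$ yield, after polarization in $n$,
$$b(c_k,c_l)=b(c_k,n)=b(n,n')=0,\qquad b(c_i,c_k)=-\alpha(c_i)\,b(c_k,c_k).\tag{8}$$
For $v=c_i$ this proves (b), on taking $X=c_i$ in the last relation.

For $v\in V_{ij}$, (8) also holds with $j$ in place of $i$. The coefficients of $\lambda_i^4$, $\lambda_j^4$ and $\lambda_i^2\lambda_js$ give, in addition,
$$b(c_i,c_i)=b(c_j,c_j)=0,\qquad b(c_i,n)=b(c_j,n).$$
Consider $q=Q(\cdot,\cdot,\cdot,v)$ on triples taken from the frame and $N$. Up to exchanging $i$ and $j$, the values not yet shown to vanish are, in turn,
$$
\begin{aligned}
q(c_i,c_j,n)&=q(c_i,c_i,n)=0,& q(c_i,c_k,c_k)&=-2q(c_i,c_i,c_k)=0,\\
q(c_k,c_k,c_k)&=-2q(c_k,c_i,c_k)=0,& q(c_j,c_i,c_k)&=-\tfrac12q(c_j,c_k,c_k)=0.
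\end{aligned}
$$
Together with (J₂), this proves (a).

For any idempotent $c$, equation (7) reads $(L_c-L_c^2)B(c,c)=0$. Thus $Q(X,c,c,u)=0$ whenever $cu=u/2$. Given $v$ as in (c), the vectors
$$c(\theta)=\cos^2\theta\,c_i+\sin^2\theta\,c_j+\sin\theta\cos\theta\,v$$
are idempotents, so $c(\theta)c'(\theta)=c'(\theta)/2$. Hence $S(c(\theta),c(\theta),c(\theta))$ is constant. Its value at $\pi/2$ gives $w_i=w_j$, and its coefficient of $\theta^2$ gives
$$S(c_i,v,v)=w_i-S(c_i,c_i,c_j).$$
For $T=n+\sum t_kc_k\in Z$, part (b) shows that $Q(T,c_i,c_i,c_j)=(t_i-t_j)\langle w_i,c_j\rangle=0$. This proves (c). □

Under the hypotheses of Proposition 1, choose a frame with $h\in\mathfrak a$. By (a) and (6), both the product and $[\cdot,\cdot,\cdot]$ preserve $\mathfrak a$. Hence $z_5\in\mathfrak a$. Since $\mathfrak a$ is associative, $\Delta_hz_5=0$. Formula (5) and Theorem 1 now give a gap in the possible orders.

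**Theorem 2.** *Assume (C₂). If $\operatorname{ord}>6$ throughout an open set, then $\operatorname{ord}\ge8$ throughout that set.*

## 3. Global Classification

We begin with the following assumptions.

**(H₁)** Condition (C₂) holds, and the metric $\varphi''$ is complete.

**(H₂)** $\operatorname{ord}(p)>6$ for every $p\in\Omega$.

Two known facts will be used.

**(G₁)** Suppose that $\psi$ has positive definite Hessian on an open convex set, tends to $+\infty$ at the boundary, and satisfies $|\psi'''(h,h,h)|\le C\psi''(h,h)^{3/2}$. Then the metric $\psi''$ is complete. This follows from [5, Theorem 2.1.1]. In particular, barriers satisfy (H₁).

**(G₂)** On a complete Riemannian manifold, consider the open set where the nullity space $\{T:R(T,\cdot)=0\}$ has least dimension. There the nullity spaces form a smooth integrable distribution whose leaves are totally geodesic and complete [9].

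### 3.1. Splitting off the symmetric factors

By (H₂) and Theorem 1, every product is Jordan. By (6), the nullity space is $Z$. Let $\Omega_*$ be the open set in (G₂).

For a section $T$ of $Z$ and $X\in Z^\perp$, let $H_TX$ be the component of $\nabla_XT$ in $Z^\perp$. This depends only on the value of $T$ at the point. Along a geodesic in a leaf with velocity $T$, the identity $R(T,X)T=0$ gives the standard equation $H_T'=-H_T^2$. The geodesic is defined for all real times, so $H_T$ has no nonzero real eigenvalue.

*Step 1: a real eigenvalue.* Fix a point of $\Omega_*$, a frame there, and $v\in V_{ij}$ with $v^2=c_i+c_j$. Then $|v|^2=2|c_i|^2$. Differentiate the identity $T(cc)=c(Tc)$ covariantly along $X$, where $c$ is a field with $c=c_i$ and $\nabla c=0$ at the point. Pairing the result with $v$ gives
$$\langle\nabla_XT,v\rangle=-2Q(X,T,c_i,v).\tag{9}$$
The same formula holds with $c_j$ in place of $c_i$. We evaluate it on each summand in (J₂).

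- If $X\in\mathfrak a$, it vanishes by Proposition 1(a).
- If $X\in V_{kl}$ with $\{k,l\}\neq\{i,j\}$, we may assume $i\notin\{k,l\}$, so $c_iX=0$. By (J₁), the vectors $X,T,c_i$ lie in the subalgebra $\mathfrak a'$ of a frame containing $c_i$. Since $c_iv=v/2$, we have $v\perp\mathfrak a'$, and (9) vanishes again.
- On $V_{ij}$, the right side is a symmetric bilinear form in $X$ and $v$. Its diagonal is given by Proposition 1(c).

It follows that, for every $X$,
$$\langle\nabla_XT,v\rangle=-\frac{\langle w_i,T\rangle}{|c_i|^2}\langle X,v\rangle .$$
Thus $v$ is an eigenvector of $H_T^*$ with a real eigenvalue, which must be zero:
$$\langle w_i,T\rangle=0,\qquad\langle\nabla_XT,v\rangle=0.\tag{10}$$

*Step 2: vanishing of $S$.* Let $J$ be the sum of the simple ideals of dimension greater than one, and let $c_i\in J$. By Proposition 1, $w_i\in\mathfrak a$, and $\langle w_i,c_k\rangle=\langle w_k,c_i\rangle$ depends on $k$ only through the simple ideal containing $c_k$. By (10), $w_i$ is orthogonal to $N$ and to the unit of each simple ideal. Hence $w_i=0$.

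Proposition 1(b) now gives $Q(c_i,\mathfrak a,\mathfrak a,\mathfrak a)=0$. Every vector $x$ lies in some $\mathfrak a$, so $Q(x,x,x,x)$ does not depend on the component of $x$ in $J$. By polarization, $S$ vanishes whenever one argument lies in $J$.

*Step 3: parallel ideals.* The spaces $V_{ij}$ of all frames together span $Z^\perp$. Indeed, a vector orthogonal to all of them lies in every $\mathfrak a$, and hence in $Z$ by (J₁) and (J₂). Thus (10) shows that $Z$ is parallel on $\Omega_*$.

By (J₃), $J$ is spanned by $Z^\perp$ and the products of pairs of vectors in $Z^\perp$. Step 2 therefore shows that $J$ and its product are parallel. The ideal $J^\perp$ is associative, so $R$ is parallel on $\Omega_*$.

Consequently, the singular values of $T\mapsto R(T,\cdot)$ are constant on each component of $\Omega_*$. By continuity, each component is closed in $\Omega$, so $\Omega_*=\Omega$. Since $\Omega$ is simply connected, its holonomy group is connected and preserves each simple ideal of $J$.

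We obtain parallel distributions $E_0=J^\perp,E_1,\dots,E_s$, where $E_1,\dots,E_s$ are the simple ideals of $J$. All of them are ideals and $\partial_XY=\nabla_XY-XY$, so they are constant subspaces of $\mathbb R^m$.

*Step 4: the factors.* The Hessian is block diagonal, so $\varphi=\sum_a\varphi_a$, with $\varphi_a$ defined on the projection $\Omega_a$ of $\Omega$ to $E_a$. The complete manifold $\Omega$ is open in the connected Riemannian manifold $\prod\Omega_a$. Hence $\Omega=\prod\Omega_a$, and each factor is complete. The metric $\varphi_0''$ is flat.

For $a\geq1$ we follow [6]. Fix $p\in\Omega_a$. The inner product on the simple algebra $E_a$ at $p$ is $\gamma_a\operatorname{tr}(uv)$ for some $\gamma_a>0$ [13, Chapter III]. With $1$ denoting its unit, the function
$$\psi(x)=-\gamma_a\log\det\big(1-(x-p)\big)$$
has the same second and third derivatives at $p$ as $\varphi_a$. Its domain is a translate of a symmetric cone.

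Both functions satisfy $S=0$; for $\psi$, see [6, Theorem 5.8]. Along a segment, $S=0$ is an ordinary differential equation for the second and third derivatives. Thus $\varphi_a-\psi$ is affine on the common domain. Since $\psi$ blows up at the boundary of its domain, that domain contains $\Omega_a$. Completeness forces equality.

Conversely, flat potentials have associative products, and log-determinant potentials have Jordan products [6, Lemma 3.3]. With Theorems 1 and 2, this proves the following.

**Theorem 3.** *Assume (H₁). Then (H₂) holds if and only if, up to an affine change of variables and an added affine function,*
$$\Omega=\Omega_0\times\prod_{a=1}^s\Omega_a,\qquad\varphi(x)=\varphi_0(x_0)-\sum_{a=1}^s\gamma_a\log\det x_a,$$
*where $\varphi_0''$ is flat, $\gamma_a>0$, and $\Omega_1,\dots,\Omega_s$ are interiors of irreducible symmetric cones. Either kind of factor may be absent.*

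### 3.2. The flat factor

We first measure how far a cone is from being simplicial, as seen from an interior point. For a proper cone $K$ with dual $K^*$, let
$$\chi_K(x)=\log\int_{K^*}\exp(-x\cdot y)\,dy .$$
This is the logarithm of the Koszul–Vinberg characteristic function. It is logarithmically homogeneous, has positive definite Hessian, and tends to $+\infty$ at $\partial K$ [13, Chapter I]. For the orthant it equals $\chi_0(x)=-\sum\log x_i$.

Put $\mathbf 1=(1,\dots,1)$. For $p\in\operatorname{int}K$, define
$$d(K,p)=\min_U\sum_{k=3}^4\big\|\chi_K^{(k)}(p)(U\cdot,\dots,U\cdot)-\chi_0^{(k)}(\mathbf 1)\big\|,$$
where $U$ ranges over the linear maps for which $\chi_K''(p)(U\cdot,U\cdot)$ is the standard inner product.

The function $d$ is invariant under linear isomorphisms of the pair $(K,p)$, and it vanishes identically on simplicial cones. By dominated convergence, it is continuous in $(K,p)$. Here convergence of cones means Hausdorff convergence of compact cross-sections.

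**Proposition 2.** *There is $\delta=\delta(m)>0$ such that a proper cone $K\subset\mathbb R^m$ is simplicial whenever $d(K,p)\le\delta$ for all $p\in\operatorname{int}K$.*

**Proof.** Fix $\varepsilon\in(0,1/16]$, small in terms of $m$. Using the product and norm of $\chi_K$, consider the solutions of
$$v^2=-v,\qquad \tfrac12\le|v|^2\le\tfrac32 .$$
For $\chi_0$ at the point $x$, these are the vectors $v_i=x_ie_i$, where $e_1,\dots,e_m$ is the standard basis. They are nondegenerate solutions, and they satisfy $\partial_{v_j}v_i=\delta_{ij}v_i$ and $\sum v_i=x$.

If $\delta$ is small, compactness and the implicit function theorem give exactly $m$ solutions at each $p\in\operatorname{int}K$. They depend smoothly on $p$, and their first derivatives depend continuously on the derivatives of $\chi_K$ of orders two to four. As $\operatorname{int}K$ is simply connected, they form global vector fields $v_1,\dots,v_m$. Homogeneity also gives $L_p=-I$.

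Hence, for small $\delta$, the matrix $W=(v_1,\dots,v_m)$ is invertible and satisfies
$$W^{-1}\partial_{Ww}W=\operatorname{diag}(w)+\Gamma(w),\qquad\|\Gamma(w)\|\le\varepsilon|w|,\qquad|W^{-1}p-\mathbf 1|\le\varepsilon\tag{11}$$
for all $w\in\mathbb R^m$. The norms in (11) and in the estimates below are Euclidean. The metric $\chi_K''$ is complete by (G₁), and the $v_i$ have bounded length in it. Their flows therefore exist for all time.

Fix $i$ and $p$, and choose linear coordinates in which $W(p)=I$. Along the trajectory $p(\tau)$ of $v_i$ starting at $p$,
$$W'=W\big(\operatorname{diag}(e_i)+\Gamma(e_i)\big).$$
We need three estimates for $\tau\ge0$.

First, the induced equation on the exterior square has coefficient of norm at most $1+2\varepsilon$. Thus $\|\wedge^2W\|\le \exp((1+2\varepsilon)\tau)$.

Second, split the $i$th row of $W$ into its diagonal entry $g$ and the remainder $u$, so that $g(0)=1$ and $u(0)=0$. As long as $|u|\le g$, we have
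$$g'\ge(1-2\varepsilon)g>2\varepsilon g\ge|u'|.$$
The inequality $|u|\le g$ therefore persists, and $|v_i(p(\tau))|\ge g\ge\exp((1-2\varepsilon)\tau)$.

Third, let $Y=Ww$ solve the variational equation $Y'=\partial_Yv_i$. By (11), $w'=\Gamma(w)e_i-\Gamma(e_i)w$. Hence $|w(\tau)|\le \exp(2\varepsilon\tau)|w(0)|$.

Combining the three estimates gives
$$\left|\partial_Y\frac{v_i}{|v_i|}\right|=\frac{|(\wedge^2W)(e_i\wedge\Gamma(w)e_i)|}{|v_i|^2}\le\varepsilon|w(0)|\exp(-(1-8\varepsilon)\tau)\le\varepsilon|w(0)|\exp(-\tau/2).\tag{12}$$
Taking $Y=v_i$ shows that the direction of $v_i(p(\tau))$ converges to a unit vector $a_i$, with $|a_i-e_i|\le2\varepsilon$.

In any fixed coordinates, (12) holds up to a factor that is locally bounded in $p$. So the derivative of this direction with respect to the starting point tends to zero locally uniformly. The limiting ray $\mathbb R_+a_i$ is therefore independent of $p$.

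Since $p(\tau)=p+\int_0^\tau v_i$ and $|v_i|\to\infty$, the direction of $p(\tau)$ also tends to $a_i$. Thus $a_i\in K$. Finally, in the coordinates with $W(p)=I$, the bounds $|a_i-e_i|\le2\varepsilon$ and $|p-\mathbf 1|\le\varepsilon$ show that the $a_i$ form a basis in which $p$ has positive coefficients. As $p$ was arbitrary, $K$ is generated by these $m$ rays. □

We now describe flat barriers in a form that can be rescaled. Fix a nonzero vector $\xi$ in Euclidean $\mathbb R^m$, and put $\nu=|\xi|^2$. A *flat field* is a smooth family of symmetric matrices $L_X(t)$, linear in $X\in\mathbb R^m$ and defined for all $t\in\mathbb R^m$, such that
$$L_XY=L_YX,\quad\|L_X\|\le|X|,\quad L_\xi=-I,\quad[L_X,L_Y]=0,\quad\partial_XL_Y=\partial_YL_X.\tag{13}$$
The last two conditions make the system $\partial_X\Psi=L_X\Psi$, $\Psi(0)=I$, integrable. Define the *position map* by $x(t)=\Psi(t)^{-1}\xi$.

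Let $\mathcal K$ be the family of closed convex cones $K$ with
$$B(\xi,1)\subset K\subset\{w:|w|\le\xi\cdot w\}.$$
These cones are proper, and $\mathcal K$ is compact by Blaschke's selection theorem.

**Proposition 3.** *The position map of a flat field is a diffeomorphism onto the interior of a cone $K\in\mathcal K$. If $B(q,\eta)\subset K$ with $0<\eta\le1$, then*
$$|x^{-1}(q)|\le\nu|q-\xi|/\eta.\tag{14}$$

**Proof.** By (13), $\partial_Xx=\Psi^{-1}X$, so $x$ is a local diffeomorphism. Also $\partial_\xi x=x$, so its image is a cone. The map $y=-\Psi^T\xi$ satisfies $\partial_Xy=\Psi^TX$.

Call a curve $\gamma$ *straight* if $\gamma'=\Psi(\gamma)w$ for a constant vector $w$. Equivalently, $x\circ\gamma$ has constant velocity $w$. If such a curve joins $s$ to $t$ in unit time, then $w=x(t)-x(s)$ and
$$\int_0^1|\gamma'|^2=(y(t)-y(s))\cdot(x(t)-x(s)).$$
For fixed $s$, the set of endpoints $t$ is open, because $x$ is a local diffeomorphism. It is also closed: when the endpoints converge, this identity keeps the curves in a compact set, and we can pass to the limit in their differential equation. Any two points are thus joined by a straight curve. Hence $x$ is injective and has convex image. Let $K$ be the closure of that image.

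The speed $\sigma=|\Psi w|$ of a straight curve satisfies $|\sigma'|\le\sigma^2$. If $\sigma(0)<1$, the curve therefore exists for unit time. This gives $B(\xi,1)\subset K$.

If $w\in K$, the straight curve starting at any $t$ exists for all $\tau\ge0$. Along it, $g=y\cdot w$ satisfies $g'=\sigma^2\ge g^2/\nu$. Thus $g\le0$, since otherwise it would blow up. Also $\sigma(\tau)\ge\sigma(0)/(1+\tau\sigma(0))$, and so
$$|\Psi(t)w|=\sigma(0)\le\int_0^\infty\sigma^2\le-g(0)=\xi\cdot\Psi(t)w .$$
At $t=0$ this shows that $K\in\mathcal K$.

If both vectors $x(t)\pm h$ lie in $K$, adding their two inequalities gives $|\Psi(t)h|\le\nu$. Every point of the segment from $\xi$ to $q$ is the center of a ball of radius $\eta$ in $K$. The derivative $\Psi$ of $x^{-1}$ therefore has norm at most $\nu/\eta$ along this segment, which proves (14). □

We record two consequences, with $\delta$ as in Proposition 2.

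**(A)** *There is $M<\infty$, depending only on $m$ and $\xi$, such that every flat field with $d(K,\xi)\ge\delta/2$ has a point $t$ with $|t|\le M$ and $d(K,x(t))>\delta$.*

Indeed, a cone $K\in\mathcal K$ with $d(K,\xi)\ge\delta/2$ is not simplicial. By Proposition 2, it has an interior point $q$ with $d(K,q)>\delta$. For all nearby cones the same inequality holds at $q$, and they contain a common ball about $q$. The cones under consideration form a compact set, so finitely many such balls suffice. Now apply (14).

**(B)** *If the position maps of two sequences of flat fields satisfy $x_n-\tilde x_n\to0$ locally uniformly, then $d(K_n,\xi)-d(\tilde K_n,\xi)\to0$.*

By compactness, it suffices to treat subsequences along which $K_n\to K$ and $\tilde K_n\to\tilde K$. Let $q\in\operatorname{int}K$. By (14), for large $n$ we have $q=x_n(t_n)$ with $t_n$ bounded. Hence $q=\lim\tilde x_n(t_n)\in\tilde K$. By symmetry $K=\tilde K$, and the continuity of $d$ gives (B).

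Now let $\varphi$ be a barrier on $K$ with flat metric. This metric is complete and $\operatorname{int}K$ is simply connected, so there are global Euclidean coordinates $t\in\mathbb R^m$ on $\operatorname{int}K$.

Homogeneity gives $L_x=-I$ at the point $x$. Thus $\nabla_Xx=X+Xx=0$, and the position vector is represented in these coordinates by a constant $\xi$. By (2), (6) and Banach's theorem, the product is a flat field $L(t)$. Constant vector fields on $K$ satisfy $\nabla_Xw=L_Xw$, so the cone of this flat field is linearly isomorphic to $K$.

For every $a\in\mathbb R^m$ and $r>0$, the field $t\mapsto L(a+rt)$ also satisfies (13). This is the essential use of flatness: the last two conditions in (13) hold separately, and each survives rescaling. Denote the associated objects by $\Psi_{a,r}$, $x_{a,r}$ and $K_{a,r}$, and put
$$f(a,r)=d(K_{a,r},\xi).$$
This function has three properties.

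*(i) Change of base point.* The linear map $\Psi_{a,r}(t)$ carries the pair $(K_{a,r},x_{a,r}(t))$ to $(K_{a+rt,r},\xi)$. Hence
$$f(a+rt,r)=d(K_{a,r},x_{a,r}(t)).$$

*(ii) Change of scale.* There is $\rho\in(0,1)$ such that $|f(a,\rho r)-f(a,r)|<\delta/2$ for all $a$ and $r$.

To see this, put $C(\tau)=L_t(a+r\tau t)$. Then $\Psi_{a,r}(t)$ is the value at time $1$ of the solution of $Y'=CY$, $Y(0)=I$. Likewise, $\Psi_{a,\rho r}(t)$ is the value at time $\rho$ of the solution of $Y'=\rho^{-1}CY$, $Y(0)=I$. Since $\|C\|\le|t|$, Gronwall's inequality gives $x_{a,\rho r}-x_{a,r}\to0$ as $\rho\to1$, uniformly in $a$, $r$ and bounded $t$. Now apply (B).

*(iii) Small scales.* If $a_n\to a$ and $r_n\to0$, then $f(a_n,r_n)\to0$.

Indeed, the fields converge locally uniformly to the constant flat field $L(a)$, and their position maps converge to its position map. The product $L(a)$ is associative with unit $-\xi$, so it has a basis of orthogonal idempotents $c_i$ with sum $-\xi$. Its position map sends $\sum t_ic_i$ to $-\sum\exp(-t_i)c_i$. Its cone is therefore simplicial, and (B) applies.

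Suppose that $K$ is not simplicial. By Proposition 2 and (i), there is $a_0$ with $f(a_0,1)>\delta$. If $f(a_n,\rho^n)>\delta$, then (ii) gives $f(a_n,\rho^{n+1})>\delta/2$. By (A) and (i), there is $a_{n+1}$ with
$$|a_{n+1}-a_n|\le M\rho^{n+1},\qquad f(a_{n+1},\rho^{n+1})>\delta.$$
The sequence $a_n$ converges, which contradicts (iii). We have proved the rigidity theorem.

**Theorem 4.** *If a proper cone has a barrier whose Hessian metric is flat, then the cone is simplicial.*

Finally, let a barrier on $K$ satisfy (H₂). In Step 4, the factors $\Omega_a$ are linear projections of $\operatorname{int}K$, and hence are cones. Those with $a\ge1$ are symmetric.

The identity $\sum_a\varphi_a'(x_a)x_a=-\nu$ forces each summand to be constant. Thus $\varphi_0$ is logarithmically homogeneous, and it inherits the other properties of a barrier. By Theorem 4, $\Omega_0$ is simplicial and therefore symmetric. So $K$ is symmetric.

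Conversely, $-\log\det$ is a barrier on every symmetric cone [15], and Theorems 2 and 3 apply to it. If $K$ is not symmetric, then for each barrier the Jordan identity fails somewhere, and hence on an open set. For an analytic barrier, it can then hold only on a proper analytic subset. This completes the proof of the main result.

**Theorem 5.** *For a proper cone $K\subset\mathbb R^m$, and barriers as defined in Section 1, the following are equivalent:*

*(i) $K$ is symmetric.*

*(ii) For some barrier on $K$, method (1) has order at least eight at every interior point.*

*(iii) For some barrier on $K$, method (1) has order greater than six at every interior point.*

*If $K$ is not symmetric, then for every barrier the order is exactly six on a nonempty open set, where the lower bound of Theorem 1 holds. If the barrier is real-analytic, this set has full measure in $\operatorname{int}K$.*

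## 4. Examples

**Example 1.** The cone $K=\{(u_1,u_2,s):|u_1|,|u_2|\le s\}$ is not symmetric, so every barrier on it has points of order six. For
$$\varphi=-\log(s^2-u_1^2)-\log(s^2-u_2^2),$$
almost every point has order six.

At $p=(0,0,1)$, however, the order is seven. For $h=(u_1,u_2,s)$ we have
$$h^2=-\left(2su_1,\ 2su_2,\ s^2+\tfrac12|u|^2\right),\qquad[h,h,h]=\left(3s^2u_1+u_1^3,\ 3s^2u_2+u_2^3,\ s^3+\tfrac32s|u|^2\right).$$
The product is that of a spin factor, so it is Jordan. If $|u|^2=1/2$, then $c=(u_1,u_2,-1/2)$ is an idempotent, and $v=(-u_2,u_1,0)$ satisfies $cv=v/2$. Formula (3) with $h=c$ gives
$$\langle2\Delta_cz_5,v\rangle=-\tfrac38\langle[c,c,c],v\rangle=-\tfrac34u_1u_2(u_2^2-u_1^2).$$
This is nonzero for generic $u$, so $\operatorname{ord}(p)=7$ by (5). The open set in Theorem 2 thus cannot be replaced by a point.

**Example 2.** A two-dimensional algebra with a unit is associative. Hence every barrier on $\mathbb R_+^2$, such as $-\log x_1-\log x_2-\log(x_1+x_2)$, is flat and gives order at least eight everywhere. Theorem 4 identifies the cone, but the barrier need not be the standard one.

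**Example 3.** Let $\varphi(x)=|x|^4/4$ on the half-space $x_1>0$ in $\mathbb R^m$, with $m\ge3$. The product at $p$ has unit $p$, and $uv=(u\cdot v)p/(3|p|^2)$ for $u,v\perp p$, where the norm is Euclidean. This is a simple, non-associative spin factor, so the order is at least eight everywhere. Yet $\varphi$ is not a log-determinant. Completeness is therefore necessary in Theorem 3.

**Example 4.** Examples 4 and 5 of [1] are the systems
$$x_j-\cos\Big(2x_j-\sum_ix_i\Big)=0\quad(m=4),\qquad x_j+1-2\log\Big(1+\sum_{i\ne j}x_i\Big)=0\quad(m=8).$$
Their solutions have equal coordinates, approximately $0.5149$ and $6.7539$, respectively. Use the variables $2x_j-\sum_ix_i$ in the first system and $\sum_{i\ne j}x_i$ in the second. The Jacobian at the solution then has an eigenvalue $d_1$ on $\mathbb R\mathbf 1$ and an eigenvalue $d_2$ on $\mathbf 1^\perp$.

The product is $uv=B(u_jv_j)_{j}$, where $B=\alpha I+\beta\mathbf 1\mathbf 1^T$ is a nonzero multiple of the inverse Jacobian. For $h=e_1$ we get $\Delta_h=\beta B\operatorname{diag}(0,1,\dots,1)$, and so
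$$2\Delta_h^2h^2=2\beta^3\big(\alpha+(m-1)\beta\big)B(\mathbf 1-e_1).$$
This is nonzero exactly when $d_1\ne d_2$ and $d_1+(m-1)d_2\ne0$. By (4) and Table 1, both test problems have order exactly six.

**Table 1.** Rounded data for the test systems of [1].

| System | $d_1$ | $d_2$ | $d_1+(m-1)d_2$ | Order |
|---|---|---|---|---|
| $m=4$ | $-1.357$ | $-0.357$ | $-2.43$ | 6 |
| $m=8$ | $0.101$ | $-1.041$ | $-7.19$ | 6 |

## 5. Conclusions

The convergence theory of [1] cannot be supplemented by a general one-step estimate of order greater than six. For smooth conic barrier equations, we have determined exactly where this obstruction can be avoided. A barrier giving order at least eight at all solutions exists on symmetric cones and on no others.

The results concern one cycle from arbitrary nearby starting points, and particular orbits may converge faster. We have not classified the domains of the flat factors in Theorem 3 when the potential is not a conic barrier.
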